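\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Err}{Err}

\title{\LARGE \bf Recognizing the Gramian Submatrices of Undirected Consensus Networks: PSPACE-Complete at Polynomial Precision, EXP-Complete at Exponential Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which controllability-Gramian submatrices an undirected consensus network can exhibit at $p$ accessible nodes. The network has symmetric edge weights, degree-normalized updates, and any number of hidden nodes. The data are the $p\times p$ submatrices for each single accessible source and each horizon up to $k_f$. The task is to distinguish data that some network produces from data that are $\epsilon$-far from those of every network. This task is shown to be PSPACE-complete when $1/\epsilon$ is written in unary, and EXP-complete when it is written in binary. Both hardness results hold for $k_f=5$, and the second holds for a fixed $p$, which gives an unconditional exponential lower bound on the running time. In contrast, the task takes polynomial time for directed networks, and also for undirected networks when $p$ is fixed and $k_f\le4$. The proofs show that Gramian data can force a hidden network to act as the prover in an interactive proof.
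\end{abstract}

\section{Introduction}

The energy needed to steer a network from a few source nodes is governed by its controllability Gramian \cite{pzb}. When only some target nodes are to be steered, the relevant object is a principal submatrix of the Gramian \cite{kss}. Roy and Xue \cite{rx} showed that consensus dynamics leave a signature on these submatrices: they are doubly nonnegative, their inverses have restricted sign patterns, and their entries obey cutset inequalities. These conditions are all necessary ones. To know which control and security specifications a network could meet, or whether measurements could have come from a diffusive process, one needs a list of conditions that is also sufficient.

Complete and simple lists are known for related models. Milton and Seppecher \cite{ms} characterized the responses of electrical networks at a single frequency, and Guevara Vasquez, Milton and Onofrei \cite{gmo} characterized those of undamped spring--mass networks at all frequencies. In both cases the evident physical constraints suffice, because hidden nodes may be added freely. Some related questions are known to be hard. A consensus Gramian is completely positive, and testing complete positivity is NP-hard \cite{dg}. Liu \cite{liu} recently showed that positive realization within a prescribed order is complete for the existential theory of the reals. Du and Li \cite{dl} study realization with a prescribed sparsity pattern. In each of these three problems the object sought has polynomial dimension, so the question reduces to a system of polynomial equations and inequalities.

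The purpose of this article is to determine how complicated a complete list must be for undirected consensus networks with arbitrarily many hidden nodes. The data are the single-source Gramian submatrices at $p$ accessible nodes, for horizons up to $k_f$. A test is only required to accept realizable data and to reject data that are $\epsilon$-far from realizable. The main contributions are to show that: 1) this problem is PSPACE-complete at inverse-polynomial tolerance; 2) it is EXP-complete at exponentially small tolerance, even for one fixed value of $p$; and 3) both hardness results hold at horizon five, whereas horizon four is tractable for fixed $p$ and directed networks are tractable at all horizons. The second result rules out an efficient characterization without appeal to any unproved conjecture. The hard instances are realizable by small directed networks, and also by small symmetric systems with signed entries. The difficulty thus comes from asking for symmetry and nonnegativity together.

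The main step is a construction that turns a game against a fair coin \cite{papa} into Gramian data. A winning strategy yields a network that matches the data, and any network that nearly matches the data yields a good strategy. Hardness then follows from known theorems on interactive proofs \cite{shamir,gkr}. Three ingredients are adapted from other fields. A witness is masked so that its low-order statistics are known in advance, as in Broadbent and Grilo's analysis of quantum marginals \cite{bg}. Linear relations are enforced by a singular moment matrix, as in the theory of flat extensions \cite{cf}. Finally, the polynomial-space algorithm runs multiplicative weights on an exponentially large program, as in the proof that QIP equals PSPACE \cite{jjuw}.

Section 2 describes the model, and Section 3 states the recognition problem and collects background facts. The results are proved in Section 4. Section 5 works through a small game.

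\section{Model}

We use the consensus model of \cite{rx},
\[
{\bf x}[k+1]=A{\bf x}[k]+B{\bf u}[k],
\]
where $A$ is row-stochastic and the columns of $B$ indicate the source nodes. A set $\cT$ of $p$ labeled nodes, called \emph{terminals}, can serve as sources and targets. The remaining nodes form the \emph{hidden} set $\cH$, which may have any finite size.

The network is \emph{undirected} if there are weights $g_{xy}=g_{yx}\ge0$, with self-loops allowed, such that
\[
a_{xy}=g_{xy}/\pi_x,\qquad \pi_x=\sum_y g_{xy}>0 .
\]
We call $\pi_x$ the \emph{degree} of $x$. Thus each node takes a weighted average over its neighbors in an undirected graph, and $A$ is the transition matrix of a reversible Markov chain. When $A$ is only required to be row-stochastic, we speak of a \emph{directed} network.

Unlike \cite{rx}, we do not require $A$ to be irreducible and aperiodic. This choice has no effect on the complexity results. Adding a small weight to every pair of nodes makes a network ergodic while changing finite-horizon data arbitrarily little, and the networks built in the hardness proofs are ergodic.

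\section{Preliminaries: Gramian Records and Interactive Proofs}

Let $M_t$ be the principal submatrix of $A^t$ on $\cT$. We call these matrices the \emph{Markov parameters}. If terminal $j$ is the only source, the principal submatrix on $\cT$ of the Gramian over $[0,k]$ is
\begin{equation}\label{eq:W}
W_j(k)=\sum_{t=0}^{k-1}(M_t{\bf e}_j)(M_t{\bf e}_j)^T .
\end{equation}
The submatrix for any set of sources in $\cT$ is the sum of the corresponding $W_j(k)$. Also, $1/[W_j(k)]_{ii}$ is the least energy with which source $j$ can move node $i$ from rest to a unit value in $k$ steps.

\begin{definition}
The \emph{Gramian record} of horizon $k_f\ge2$ is the family of matrices $W_j(k)$ with $j\in\cT$ and $1\le k\le k_f$. The distance between two records is the largest difference between corresponding entries.
\end{definition}

\begin{definition}
An instance of the \emph{recognition problem} is a candidate record with rational entries, together with a tolerance $\epsilon$ whose reciprocal is a positive integer. It is a \emph{yes-instance} if some undirected network has this record. It is a \emph{no-instance} if the record of every undirected network is at distance more than $\epsilon$. Either answer is allowed on other instances. In the \emph{coarse} problem $1/\epsilon$ is written in unary, and in the \emph{fine} problem it is written in binary.
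\end{definition}

Throughout, $K=k_f-1$. The \emph{first-return matrices} are $F_1=A_{\cT\cT}$ and $F_{t+2}=A_{\cT\cH}A_{\cH\cH}^tA_{\cH\cT}$ for $t\ge0$. The following facts are elementary.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item $[M_t]_{ij}^2=[W_j(t+1)-W_j(t)]_{ii}$, so the record determines $M_1,\dots,M_K$.
\item $M_t=\sum_{s=1}^tF_sM_{t-s}$ for $t\ge1$, with $M_0=I$. Hence $M_1,\dots,M_K$ and $F_1,\dots,F_K$ are polynomial functions of each other.
\item Given matrices $F_1,\dots,F_K$ come from a directed network if and only if they are nonnegative and $\sum_tF_t{\bf 1}\le{\bf 1}$. In that case $pK+1$ nodes suffice.
\item In an undirected network, $\pi_x[A^t]_{xy}=\pi_y[A^t]_{yx}$. The matrix $\cA=A_{\cH\cH}$ is self-adjoint for $\langle f,h\rangle=\sum_{x\in\cH}\pi_xf(x)h(x)$. With $\beta_i(x)=a_{xi}$, we have $\pi_i[F_{t+2}]_{ij}=\langle\beta_i,\cA^t\beta_j\rangle$.
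\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 follows from (\ref{eq:W}) and $M_t\ge0$. Item 2 follows by splitting a walk at its first return to $\cT$, and Item 4 follows from $\pi_xa_{xy}=\pi_ya_{yx}$. The conditions in Item 3 are necessary because the entries involved are probabilities of disjoint events. For sufficiency, write $(j,0)$ for terminal $j$, and let a hidden node $(j,t)$ copy the state of $(j,t-1)$, for $1\le t<K$. Let terminal $i$ place weight $[F_t]_{ij}$ on $(j,t-1)$, and its remaining weight on one further node that copies itself.
\end{proof}

Recall that PSPACE and EXP are the classes of problems solvable in polynomial space and in time $2^{\mathrm{poly}}$, respectively \cite{ab}. In a \emph{public-coin interactive proof} for a language, a verifier tosses fair coins and reads bits supplied by a prover, who sees all earlier tosses. Each coin and each bit is presented once, and must be stored if it is needed later. On inputs in the language, some prover makes the verifier accept with probability $1$. On other inputs, every prover is accepted with probability at most $1/2$. We use two published results.

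\begin{lemma}\label{lem:ip}
\begin{enumerate}
\item (Shamir \cite{shamir}; see also \cite{shen}.) Every language in PSPACE has a public-coin interactive proof whose verifier runs in polynomial time.
\item (Goldwasser, Kalai and Rothblum \cite{gkr}.) Every language in P has a public-coin interactive proof whose verifier runs in polynomial time and logarithmic space.
\end{enumerate}
\end{lemma}

\section{Main Results}

We first identify the cases in which recognition is easy.

\begin{theorem}\label{thm:easy}
\begin{enumerate}
\item The analog of the fine problem for directed networks is solvable in polynomial time.
\item If $k_f\le4$, every record of an undirected network is the record of one with at most $2p^2+5p$ nodes. For each fixed $p$, the fine problem with $k_f\le4$ is solvable in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of Item 1:} By Lemma \ref{lem:basic}, the matrices $F_t$ of a yes-instance can be computed to any polynomial number of bits. Approximate them from below by nonnegative rational matrices. Accept if these satisfy Item 3 of the lemma and generate a record within $\epsilon$ of the input. Rounding errors are amplified by at most $2^{\mathrm{poly}}$, so polynomially many bits ensure that a yes-instance is accepted. Acceptance exhibits a directed network within $\epsilon$.

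\emph{Proof of Item 2:} Let $h_x=\sum_{y\in\cH}g_{xy}$. Split each hidden node $x$ with $h_x>0$ into one copy per hidden neighbor $y$, counting $y=x$ if there is a loop. The copy keeps the edge to $y$ and receives the fraction $g_{xy}/h_x$ of each edge from $x$ to a terminal. Each copy then has the same values $\beta_i$ as $x$, and the degrees of the copies sum to $\pi_x$. Hence the quantities
\[
\sum_{x\in\cH}g_{xi},\qquad \sum_{x\in\cH}\pi_x\beta_i(x)\beta_j(x),\qquad \sum_{x,y\in\cH}g_{xy}\beta_i(x)\beta_j(y)
\]
are unchanged. Together with the edges among the terminals, they determine $F_1,F_2,F_3$, and so the record.

The hidden graph now has components with at most two nodes. The $p^2+2p$ quantities above are sums over components, and scaling all weights that touch a component scales its contribution by the same factor. By Carath\'eodory's theorem, $p^2+2p$ rescaled components suffice. For fixed $p$, the set of records is therefore described by one fixed quantifier-free formula with rational coefficients \cite{tarski}, which can be evaluated in polynomial time.
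\end{proof}

At horizon four, then, a hidden node never needs two hidden neighbors. At horizon five it may, and long chains of consistency requirements become possible. We describe such requirements with games.

\begin{definition}
A \emph{linear game} has a state vector $z$, whose variables are each either real or Boolean ($\pm1$), and a vector $a$ of auxiliary Boolean variables. In each round a fair coin $c=\pm1$ is tossed. The player sees it and chooses $a$ and the next state $z'$. The rules are affine inequalities $\alpha(z,c,a,z')\ge0$. Each involves one, two or three variables, and its coefficients, including the constant term, are rational with magnitude at most $4$. A move is \emph{$\delta$-legal} if every $\alpha$ is at least $-\delta$.

The game is \emph{winnable} if there is a finite nonempty set $Z$ of states, with all entries in $[-1,1]$, such that every $z\in Z$ and every $c$ admit a $0$-legal move into $Z$. For $0<\delta\le1$, the game is \emph{$(T,\delta)$-lost} if, from every initial state, every strategy makes its first $T$ moves $\delta$-legally with probability at most $1/2$.
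\end{definition}

We associate a candidate record with each game, in three steps.

\emph{Encoding.} Each variable is represented by a block of coordinates. A Boolean variable is the product of three \emph{sign coordinates}. A real variable has two \emph{free coordinates} $y_+,y_-$ and six sign coordinates. Its value is $s\,y_\tau$, where $s$ and $\tau$ are the products of the first three and the last three signs. With three further sign coordinates $u_0,v_0,r$, put
\[
u=(u_0,\text{blocks of }z),\qquad v=(v_0,\text{blocks of }z'),\qquad w=(r,\text{blocks of }a),
\]
and let $\xi=(u,v,w)\in\mathbb R^d$. The block of the coin is $(u_0,r)$, and its value is $c=u_0r$.

\emph{Affine functions.} We form a list $\ell_1,\dots,\ell_N$ of affine functions of $\xi$. It contains $1\pm\xi_k$ for each sign coordinate, and $2\pm\xi_k$ for each free coordinate. Next, consider a rule $\alpha$, and let $S$ be the set of sign coordinates in the blocks of its variables, so that $2\le|S|\le18$. Fixing these signs to a pattern $\omega\in\{\pm1\}^S$ turns $\alpha$ into an affine function $\alpha_\omega$ of the free coordinates. For every $\alpha$ and $\omega$, the list contains
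\begin{equation}\label{eq:rule}
\alpha_\omega(\xi)+32\sum_{k\in S}(1-\omega_k\xi_k).
\end{equation}
We identify affine functions with their coefficient vectors in $\mathbb R^{1+d}$. Then $\|\alpha_\omega\|_1\le16$, and every $\ell_i$ satisfies
\begin{equation}\label{eq:ell}
\|\ell_i\|_1\le L:=1200,\qquad \ell_i(0)\ge1,\qquad \|\nabla\ell_i\|_2\le\ell_i(0).
\end{equation}
The last inequality holds because $32(|S|-\sqrt{|S|})>16$. Define
\[
\kappa=\frac1{12NL^2},\qquad b_i=\kappa\ell_i\quad(1\le i\le N),\qquad b_0=\frac13-\sum_{i=1}^Nb_i .
\]
The function $b_0$ differs from the constant $1/3$ by a vector of $1$-norm at most $1/12$.

\emph{Matrices.} There are $p=3(N+1)$ terminals $(q,i)$, with $q\in\mathbb Z_3$ and $0\le i\le N$. Take three copies of $\mathbb R^{1+d}$, and denote the standard basis of copy $q$ by $1_q,u_{k,q},v_{k,q},w_{k,q}$. Let $U$ be the matrix whose column $(q,i)$ is $b_i$ placed in copy $q$. Define a symmetric matrix $\Lambda$ by
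\[
3\Lambda1_q=1_{q-1}+1_{q+1},\qquad 3\Lambda u_{k,q}=v_{k,q-1},\qquad 3\Lambda v_{k,q}=u_{k,q+1},\qquad \Lambda w_{k,q}=0 .
\]
The \emph{record of the game} is the one generated, through Item 2 of Lemma \ref{lem:basic} and (\ref{eq:W}), by
\begin{equation}\label{eq:spec}
F_1=I-\diag\big(b_i(0)\big),\qquad F_{t+2}=U^T\Lambda^tU\quad(t\ge0).
\end{equation}
It can be computed in polynomial time. The number $p$ is at most a constant times the number of variables and rules, and does not depend on the constant terms of the rules.

\begin{theorem}\label{thm:sim}
There is an absolute integer $c_0$ such that the record of every linear game has the following properties:
\begin{enumerate}
\item At each horizon, it is the record of a directed network with $pK+1$ nodes. It is also generated by a symmetric signed state matrix of order $O(p)$.
\item If the game is winnable, then one ergodic undirected network has this record at all horizons.
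\item If the game is $(T,\delta)$-lost, then at horizon five it is at distance more than $(\delta/(pT))^{c_0}$ from the record of every undirected network.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of Item 1:} The $(q,q')$ block of $(3\Lambda)^t$ is block diagonal. Its first entry is the number of walks of length $t$ from $q$ to $q'$ on a triangle. Its other block has norm at most $1$, and vanishes if there is no such walk. Since $\|\nabla b_i\|_2\le b_i(0)$ for $0\le i\le N$, the Cauchy--Schwarz inequality gives $F_{t+2}\ge0$. Also $F_1\ge0$, since $b_i(0)\le1/3$. The vector $U{\bf 1}=\frac13\sum_q1_q$ is an eigenvector of $\Lambda$ with eigenvalue $2/3$, and summing the geometric series gives $\sum_{t\ge1}F_t{\bf 1}={\bf 1}$. Item 3 of Lemma \ref{lem:basic} now applies. The symmetric state matrix is $\left[\begin{smallmatrix}F_1&U^T\\U&\Lambda\end{smallmatrix}\right]$.

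\medskip
\emph{Proof of Item 2:} Fix one $0$-legal move into $Z$ for each $z\in Z$ and each $c$. This defines a Markov chain on $Z$. Draw $z$ from a stationary distribution, toss an independent coin $c$, and let $(a,z')$ be the chosen move. Then $z$ and $z'$ have the same law.

Encode each variable of $z,a,z'$ with independent randomness. For a Boolean value, choose uniformly among the four triples with that product. For a real value $x\in[-1,1]$, choose the six signs uniformly, set $y_\tau=sx$, and set $y_{-\tau}=\pm\sqrt{2-x^2}$ with an independent fair sign. Three uniform signs remain unbiased and pairwise independent when their product is given. It follows that each block has zero mean and identity covariance, \emph{whatever value it encodes}. Finally, let $u_0,v_0$ be independent fair signs, and set $r=cu_0$.

Let $\mu$ be the law of $\xi$, which has finite support. Given $(z,c,a,z')$, the blocks and $v_0$ are independent with zero mean. Since $c$ is fair and independent of $u$, we also have $\mathbb E[r\mid u]=0$, and in particular $\mathbb E[u_0r]=0$. Therefore
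\begin{equation}\label{eq:mask}
\mathbb E\,\xi=0,\qquad \mathbb E\,\xi\xi^T=I,\qquad \mathbb E[(v,w)\mid u]=0,\qquad \mathbb E[(u,w)\mid v]=0 .
\end{equation}
Moreover, $u$ and $v$ have a common law $\nu$.

Every $b_i$ is nonnegative on the support of $\mu$. Indeed, (\ref{eq:rule}) equals the value of the rule if $\omega$ agrees with $\xi$, and is at least $64-32$ otherwise. The functions $1\pm\xi_k$ and $2\pm\xi_k$ are nonnegative by construction, and $b_0\ge1/6$.

Now take hidden nodes $(q,\xi)$, with $q\in\mathbb Z_3$ and $\mu(\xi)>0$. Join $(q,\xi)$ to $(q+1,\xi')$ with weight $\mu(\xi)\mu(\xi')/(3\nu(v))$ whenever $u'=v$. Join $(q,\xi)$ to terminal $(q,i)$ with weight $\mu(\xi)b_i(\xi)$, and give that terminal a loop of weight $1-b_i(0)$. Each terminal has degree $1$. Node $(q,\xi)$ has degree $\mu(\xi)$, divided equally among the next layer, the previous layer, and the terminals. Thus, with $\xi'$ distributed as $\mu$,
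\[
(\cA f)(q,\xi)=\tfrac13\,\mathbb E[f(q+1,\xi')\mid u'=v]+\tfrac13\,\mathbb E[f(q-1,\xi')\mid v'=u].
\]
Let $\Phi$ be the matrix whose row $(q,\xi)$ is $(1,\xi)$ placed in copy $q$. By (\ref{eq:mask}), its columns are orthonormal for $\langle\cdot,\cdot\rangle$, and $\cA\Phi=\Phi\Lambda$. Since $A_{\cH\cT}=\Phi U$, Item 4 of Lemma \ref{lem:basic} gives (\ref{eq:spec}).

Terminal $(q,0)$ is adjacent to all of layer $q$. Every terminal has a hidden neighbor, since $b_i(0)>0$, and consecutive layers are joined. The graph is therefore connected, and its loops make it aperiodic.

\medskip
\emph{Proof of Item 3:} Write $O^*(x)$ for a quantity of magnitude at most $p^{O(1)}x$, with an absolute constant in the exponent. Suppose that an undirected network has a record within $\epsilon$ of that of the game. Both records come from stochastic matrices, by Item 1. Hence, by Lemma \ref{lem:basic}, the network's matrices $F_2,F_3,F_4$ are entrywise within some $\eta=O^*(\sqrt\epsilon)$ of (\ref{eq:spec}). We take $\epsilon=(\delta/(pT))^{c_0}$ and derive a contradiction for large $c_0$. In particular, $\eta$ may be assumed smaller than any fixed power of $1/p$.

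\emph{Step 1: linear relations.} By (\ref{eq:ell}), the entry of $U^TU$ between $(q,0)$ and $(q,i)$, for $i\ge1$, is at least $\kappa/3-\kappa^2NL^2=\kappa/4$. The entry of $U^T\Lambda U$ between $(q,0)$ and $(q+1,0)$ is at least $\frac13(\frac1{16}-\frac1{144})$. These two matrices are symmetric, and the network satisfies $\pi_i[F_t]_{ij}=\pi_j[F_t]_{ji}$. After scaling all weights, we may therefore assume that each terminal has degree $1+O^*(\eta)$.

Let $\beta=A_{\cH\cT}$, and let a star denote the adjoint for $\langle\cdot,\cdot\rangle$. Then $\beta^*\cA^t\beta=U^T\Lambda^tU+O^*(\eta)$ for $t=0,1,2$. Consequently, for vectors $h_0,h_1$ of norm $O^*(1)$,
\begin{equation}\label{eq:flat}
\|\beta h_0+\cA\beta h_1\|^2=\|Uh_0+\Lambda Uh_1\|_2^2+O^*(\eta).
\end{equation}
We have $1=3\sum_ib_i$, and each $\xi_k$ is $(2\kappa)^{-1}$ times the difference of two of the $b_i$. These identities define a matrix $E$ with $UE=I$ and entries $O^*(1)$. Put $\Phi=\beta E$. Since $U(I-EU)=0$ and $\Lambda UE-UE\Lambda=0$, equation (\ref{eq:flat}) gives
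\begin{equation}\label{eq:three}
\Phi^*\Phi=I+O^*(\eta),\qquad \|\beta-\Phi U\|=O^*(\sqrt\eta),\qquad \|\cA\Phi-\Phi\Lambda\|=O^*(\sqrt\eta).
\end{equation}

\emph{Step 2: labels on the hidden nodes.} Let $\sigma_q=\Phi1_q=3\sum_i\beta_{(q,i)}\ge0$. Each other column of $\Phi$ in copy $q$ is bounded pointwise by $\sigma_q/(6\kappa)$. We can therefore write it as $\sigma_q(x)\xi^q_k(x)$ with $\xi^q_k(x)=O^*(1)$. This labels each hidden node with vectors $\xi^q(x)=(u^q(x),v^q(x),w^q(x))$. Define nonnegative measures on hidden nodes and on pairs of them by
\[
\mu_q(x)=\pi_x\sigma_q(x)^2,\qquad J_q(x,y)=3\,\sigma_q(x)\,g_{xy}\,\sigma_{q+1}(y).
\]
The mass of $\mu_q$ is $1+O^*(\eta)$. We claim that each of the following is $O^*(\sqrt\eta)$:
\begin{itemize}
\item[(a)] the $1$-norm distances from the two marginals of $J_q$ to $\mu_q$ and $\mu_{q+1}$, respectively;
\item[(b)] $\sum_x\mu_q(x)\min\{0,\ell_i(\xi^q(x))\}^2$, for each $i\ge1$;
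\item[(c)] $\sum_x\mu_q(x)(1-|\xi^q_k(x)|)^2$, for each sign coordinate $k$;
\item[(d)] $\sum_{x,y}J_q(x,y)(v^q_k(x)-u^{q+1}_k(y))^2$, for each $k$;
\item[(e)] $\sum_x\big|\sum_yJ_q(x,y)\,r^{q+1}(y)\big|$.
\end{itemize}

For (a), the first marginal is $\pi_x\sigma_q(x)\cdot3(\cA\sigma_{q+1})(x)$. By (\ref{eq:three}), $3\cA\sigma_{q+1}$ is within $O^*(\sqrt\eta)$ in norm of $\sigma_q+\sigma_{q+2}$. The product $\sigma_q\sigma_{q+2}$ is nonnegative, and $\langle\sigma_q,\sigma_{q+2}\rangle=O^*(\eta)$. The Cauchy--Schwarz inequality now gives the bound. The second marginal is treated in the same way.

For (b), column $(q,i)$ of $\Phi U$ is $\kappa\sigma_q\ell_i(\xi^q)$. By (\ref{eq:three}), it is within $O^*(\sqrt\eta)$ of the nonnegative function $\beta_{(q,i)}$. Thus (b) is in fact $O^*(\eta)$.

For (c), put $e=\max\{0,|\xi_k^q|-1\}$. Pointwise, $(1-|\xi^q_k|)^2\le1-(\xi^q_k)^2+2e+2e^2$. The sum of $1-(\xi_k^q)^2$ against $\mu_q$ is a difference of two diagonal entries of $\Phi^*\Phi$, and so is $O^*(\eta)$. The terms in $e$ are $O^*(\sqrt\eta)$, by the bound just proved for the functions $1\pm\xi_k$ and the Cauchy--Schwarz inequality.

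For (d), expand the square. By (a) and (\ref{eq:three}), each squared term contributes $1+O^*(\sqrt\eta)$. The cross term is $-6\langle\Phi v_{k,q},\cA\Phi u_{k,q+1}\rangle=-2+O^*(\sqrt\eta)$.

Finally, (e) equals $3\langle\sigma_q,|\cA f|\rangle$, where $f$ is the column of $\Phi$ for $r$ in copy $q+1$. Since $\Lambda$ annihilates that coordinate, $\|\cA f\|=O^*(\sqrt\eta)$. This proves the claim.

\emph{Step 3: most edges are legal moves.} Let $\delta'=\delta/(L+1)$. For a given $q$, call $(x,y)$ \emph{good} if three conditions hold: all $\ell_i(\xi^{q+1}(y))\ge-\delta'$; all sign coordinates of $\xi^{q+1}(y)$ are within $\delta'$ of $\pm1$; and $\|v^q(x)-u^{q+1}(y)\|_\infty\le\delta'$. By (a)--(d) and Markov's inequality, the other pairs have $J_q$-mass $O^*(\sqrt\eta/\delta^2)$.

Let $z_q(x)$ be the state obtained by rounding the sign coordinates of $v^q(x)$ to $\pm1$ and decoding, where $\sgn0=1$. Put
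\[
c(x,y)=\sgn v_0^q(x)\cdot\sgn r^{q+1}(y).
\]
For a good pair, round the sign coordinates of the vector $(v^q(x),v^{q+1}(y),w^{q+1}(y))$. The result is within $\delta'$ of $\xi^{q+1}(y)$ in every coordinate, so each $\ell_i$ is at least $-\delta$ there. Choosing the matching pattern $\omega$ in (\ref{eq:rule}) shows that there is a $\delta$-legal move from $z_q(x)$ to $z_{q+1}(y)$ with coin $c(x,y)$. Furthermore, (a), (c), (e) and the Cauchy--Schwarz inequality show that this coin is nearly fair given $x$:
\begin{equation}\label{eq:fair}
\sum_x\Big|\sum_yJ_q(x,y)\,c(x,y)\Big|=O^*(\eta^{1/4}).
\end{equation}

\emph{Step 4: comparison with the value of the game.} Let $V_t(z)$ be the supremum, over strategies, of the probability of making $t$ consecutive $\delta$-legal moves from $z$. Let $V_t(z,c)$ be the supremum of $V_t(z')$ over the $\delta$-legal moves for $(z,c)$, or $0$ if there are none. Then $V_{t+1}(z)$ is the average of $V_t(z,1)$ and $V_t(z,-1)$, so
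\[
V_t(z,c)=V_{t+1}(z)+c\,\Delta_t(z)\qquad\text{with }|\Delta_t(z)|\le\tfrac12 .
\]
For good pairs, $V_t(z_{q+1}(y))\le V_t(z_q(x),c(x,y))$. For other pairs this inequality fails by at most $1$. Summing against $J_q$, and using (a) and (\ref{eq:fair}), we obtain
\[
\sum_y\mu_{q+1}(y)V_t(z_{q+1}(y))\le\sum_x\mu_q(x)V_{t+1}(z_q(x))+O^*(\eta^{1/4}/\delta^2).
\]
Chain these inequalities for $t=0,\dots,T-1$, decreasing $q$ by one each time. Since $V_0=1$ and $V_T\le1/2$, the result is $1\le\frac12+O^*(T\epsilon^{1/8}/\delta^2)$. This is false when $c_0$ is a sufficiently large absolute constant.
\end{proof}

The encoding makes the record independent of the player's strategy, so the record can be written down without solving the game. The record nevertheless forces the hidden nodes to carry legal moves, and the hidden edges to pass the state along and supply fair coins.

Next we turn to algorithms. Since the number of hidden nodes is unrestricted, we replace the search for a network by a linear program over node labels.

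\begin{theorem}\label{thm:alg}
\begin{enumerate}
\item The fine recognition problem is solvable in exponential time.
\item The coarse recognition problem is solvable in polynomial space.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of Item 1:} Let $e_0=\epsilon/(16K)$, and let $\gamma$ be the largest power of two not exceeding $e_0/(7p^2K^2)$. Using Item 1 of Lemma \ref{lem:basic}, compute dyadic matrices $\widehat M_1,\dots,\widehat M_K$ with entries in $[0,1]$ that are within $\gamma$ of the implied Markov parameters. Put $\widehat M_0=I$. Reject if an implied square lies outside $[0,1]$, or if the record generated by $\widehat M$ is more than $\epsilon/2$ from the input. Yes-instances pass this test. It now suffices to accept every yes-instance, and to accept only if some undirected network has Markov parameters within $\epsilon/(4K)$ of $\widehat M$.

\emph{A normal form.} Consider a network realizing a yes-instance. Link terminals $i$ and $j$ if $[M_t]_{ij}>0$ for some $t\le K$. In that case $\pi_i/\pi_j=[M_t]_{ji}/[M_t]_{ij}$. Within a connected class of terminals, the degree ratios are thus at most an integer $R=2^{\mathrm{poly}}$ that can be computed from the input. Use a separate copy of the network for each class, in which only that class serves as terminals. After scaling each copy, all terminal degrees lie in $[1/R,1]$, and the record is unchanged.

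Let $Y$ be the set of nodes $x$ with $\sum_{j\in\cT}\sum_{t=0}^K[A^t]_{xj}<\gamma$. It contains no terminal. Since $\sum_x\pi_x[A^t]_{xj}=\pi_j\le1$, the nodes outside $Y$ have total degree at most $\Theta=p(K+1)/\gamma$. Merge $Y$ into one node, and reset its loop so that its degree is $\Theta/\gamma$. Random walks in the old and new networks agree until they enter $Y$. Thereafter, each is at a given terminal at a given time $t\le K$ with probability at most $K\gamma$. The Markov parameters therefore change by at most $K\gamma$, and the total degree is now at most $2\Theta/\gamma$.

In this network define $f_{it}(x)=[A^t]_{ix}/\pi_x=[A^t]_{xi}/\pi_i\in[0,R]$, for $i\in\cT$ and $0\le t\le K$. These numbers satisfy
\[
\sum_yg_{xy}\big(f_{it}(y)-f_{i,t+1}(x)\big)=0\quad(t<K),\qquad \pi_jf_{it}(j)=[M_t]_{ij},\qquad \sum_x\pi_xf_{it}(x)=1 .
\]
Round them down to multiples of $h$, the largest power of two not exceeding $\gamma^2/(2\Theta)$. From now on $f(x)$ denotes the rounded array, which we call the label of $x$. Merge hidden nodes with equal labels, adding their weights. By the triangle inequality, the quantity
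\[
\Err(g)=\sum_{i,\,t<K}\sum_x\Big|\sum_yg_{xy}\big(f_{it}(y)-f_{i,t+1}(x)\big)\Big|+\sum_{i,j,\,t\le K}\Big|f_{it}(j)\sum_yg_{jy}-[\widehat M_t]_{ij}\Big|
\]
is at most $pK\gamma+p^2(K+1)(K+2)\gamma\le e_0$. In addition,
\begin{equation}\label{eq:mass}
\sum_x\pi_x\|f(x)\|_1\le p(K+1).
\end{equation}

\emph{The linear program.} Take one hidden node for each possible label whose entries $f_{i0}$ all vanish. There are $2^{\mathrm{poly}}$ such labels. For each of the $2^{\mathrm{poly}}$ choices of labels for the terminals, minimize $\Err(g)$ over symmetric $g\ge0$, and accept if some value is at most $2e_0$. Each minimization is a linear program of exponential size. We have shown that yes-instances are accepted.

Conversely, suppose that $\Err(g)\le2e_0<1$. The terms with $t=0$ force each terminal to have positive degree. Delete the nodes of degree zero, and let $A$ be the resulting state matrix. Fix $i$, and let $m_t$ be the row vector with entries $\pi_xf_{it}(x)$. Then
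\[
\|m_0-{\bf e}_i^T\|_1+\sum_{t<K}\|m_{t+1}-m_tA\|_1\le2e_0 .
\]
Right multiplication by $A$ does not increase the $1$-norm, so $\|m_t-{\bf e}_i^TA^t\|_1\le2e_0$. The Markov parameters of $A$ are thus within $4e_0=\epsilon/(4K)$ of $\widehat M$, as required.

\medskip
\emph{Proof of Item 2:} The terminal labels can be enumerated in polynomial space, so fix them. Write $\Err(g)=\|\sum_eg_eD_e-D_0\|_1$, where $e$ ranges over unordered pairs of nodes, loops included. The norm $\|D_e\|_1$ is at most three times the sum of $\|f(x)\|_1$ over the distinct endpoints $x$ of $e$. By (\ref{eq:mass}), the solution found above for a yes-instance has $\sum_eg_e\|D_e\|_1\le3p(K+1)$.

Scale each nonzero $D_e$ by a power of two so that its norm lies between $3p(K+1)$ and $6p(K+1)$. Adjoin a zero column, and subtract $D_0$ from every column. We obtain $N'=2^{\mathrm{poly}}$ dyadic vectors $D'_e$, whose $1$-norms are bounded by a power of two $\rho$ that is polynomial in $p$ and $K$. For every probability vector $\lambda$, the number $\|\sum_e\lambda_eD'_e\|_1$ is a value of $\Err$. For a yes-instance and the right terminal labels, its minimum is at most $e_0$.

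Let $\vartheta$ be the largest power of two not exceeding $e_0/(2\rho)$. Starting from $\lambda_e^0=1$, iterate
\[
s^k=\sgn\Big(\sum_e\lambda^k_eD'_e\Big),\qquad \lambda_e^{k+1}=\lambda_e^k\big(1-\vartheta\,(s^k)^TD'_e/\rho\big).
\]
This is the multiplicative-weights rule with costs $(s^k)^TD'_e/\rho\in[-1,1]$. After $k_*$ rounds, its average cost under the normalized weights exceeds that of any fixed probability vector by at most $\vartheta+(\ln N')/(\vartheta k_*)$ \cite[Theorem 2.1]{ahk}. The cost of the normalized $\lambda^k$ is its objective value divided by $\rho$. The cost of any fixed vector is at most its objective value divided by $\rho$. With $k_*\ge\vartheta^{-2}\ln N'$, some iterate is therefore within $e_0$ of the minimum. Accept if an iterate has value at most $2e_0$.

When $1/\epsilon$ is unary, $k_*$ can be taken polynomial. The unnormalized weights, and all the sums above, are then dyadic numbers with polynomially many bits. One entry of $s^k$ is computed by looping over $e$ and recursively recomputing the needed entries of $s^0,\dots,s^{k-1}$. The recursion has depth at most $k_*$ and uses polynomial space at each level. The objective values are computed by one more loop.
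\end{proof}

Theorems \ref{thm:sim} and \ref{thm:alg} together yield the main result.

\begin{theorem}\label{thm:main}
Fix any horizon $k_f\ge5$.
\begin{enumerate}
\item The coarse recognition problem is PSPACE-complete.
\item There is an absolute constant $p_0$ such that the fine recognition problem with $p_0$ terminals is EXP-complete. Moreover, there is $c_1>0$ such that every deterministic algorithm for it takes time at least $\epsilon^{-c_1}$ on infinitely many instances of length $O(\log(1/\epsilon))$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are given by Theorem \ref{thm:alg}. For hardness, we map each word $X$ to a game that is winnable if $X$ belongs to a given language, and is $(T,\delta)$-lost otherwise. The reduction outputs the record of the game with $\epsilon=(\delta/(pT))^{c_0}$. It is correct by Theorem \ref{thm:sim}.

\emph{Proof of Item 1:} Take a language in PSPACE and the protocol given by Item 1 of Lemma \ref{lem:ip}. By inserting ignored bits, we may assume that it has a polynomial number $m$ of rounds, each consisting of one coin followed by one answer bit. A polynomial-time test of the transcript then decides acceptance.

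The state of the game consists of Boolean variables holding a counter $j\in\{0,\dots,m-1\}$ and an array of $m$ pairs of bits. Invalid counter codes admit no move. A move writes the coin and an arbitrary answer into position $j$, keeps the other positions, and increases $j$ modulo $m$. When $j=m-1$, the completed array must also pass the test. This relation is computed by a circuit that can be built in polynomial time. With one auxiliary variable per gate, it becomes a set of clauses with $k\le3$ literals each. A clause holds exactly when its literals sum to at least $2-k$, and otherwise this inequality fails by $2$. Hence $1$-legal moves are $0$-legal.

If $X$ is in the language, start from $j=0$ and repeat the honest prover's strategy. The states reached form a set $Z$ showing that the game is winnable. If $X$ is not in the language, any surviving play reaches $j=0$ within $m$ rounds. The next $m$ rounds are a fresh run of the protocol, so the game is $(2m,1)$-lost. Both $p$ and $1/\epsilon$ are polynomial in the length of $X$.

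\emph{Proof of Item 2:} Let $n$ denote the length of $X$. Fix an EXP-complete language that is decidable in time $2^{O(n)}$ but not in time $2^{c_2n}$, for some $c_2>0$. The halting problem with a step bound written in binary has these properties, by the time hierarchy theorem \cite{ab}. Padding its words to length $2^{O(n)}$ gives a language in P. Apply Item 2 of Lemma \ref{lem:ip}, and simulate the padding by storing the position of the input head. This gives a verifier for the original language that uses space $O(n)$ and time $2^{O(n)}$.

Store the verifier's tapes as integers, in the standard way \cite{minsky}. The verifier becomes one fixed program acting on a fixed number of counters. Its instructions increment a counter, test a counter and decrement it if it is positive, branch on a coin, branch on a prover's bit, accept, or reject. Initially the first counter holds the integer with binary expansion $1X$, and the others hold $0$. In every run, the counters and the number of steps are at most a known integer $Q=2^{O(n)}$. Put $\theta=1/Q$.

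The state of the game consists of Boolean variables naming the current instruction, a real variable $z_j$ for $\theta$ times each counter, and a real clock $z_0$. The rules $0\le z_0\le1$ always apply. Each transition of the program has an auxiliary flag. One more flag belongs to a \emph{restart} transition from the accepting instruction to the initial one. The rejecting instruction has no transition. A fixed set of clauses says that exactly one flag equals $1$, and that its transition agrees with the old instruction, the coin and the new instruction. The transitions impose the following conditions.
\begin{itemize}
\item An ordinary transition requires $z_0'=z_0+\theta$ and $z_j'=z_j+\theta d_j$, where $d_j\in\{0,\pm1\}$ is its effect on counter $j$.
\item A test of counter $j$ also requires $z_j\le0$ on its zero branch, and $z_j\ge\theta$ on its other branch.
\item A restart requires that $z_0'=0$ and that each $z_j'$ be $\theta$ times the initial value of counter $j$.
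\end{itemize}
Each equation is split into two inequalities. Each inequality $\alpha\ge0$ is then entered as the rule $\alpha+2(1-a_e)\ge0$, where $a_e$ is the flag of its transition. When $a_e=-1$, this rule holds for all real values in $[0,1]$. Only the constant terms depend on $X$, so the number of terminals is a constant $p_0$.

If $X$ is in the language, the states reached by repeating the honest strategy form a finite set $Z$, with real entries in $[0,1]$. The game is then winnable.

Suppose that $X$ is not in the language, and let $\delta=\theta/(Q+3)$. In $\delta$-legal play the clock lies in $[-\delta,1+\delta]$ before each move, and an ordinary move increases it by at least $3\theta/4$. A surviving play therefore restarts within $2Q+2$ rounds. During the next $Q$ rounds, each $z_j$ stays within $(Q+1)\delta=\theta-2\delta$ of $\theta$ times the true counter value. Taking the wrong branch of a test would thus violate a rule by at least $2\delta$. So the play follows a true run of the verifier with fresh coins, and with probability at least $1/2$ it fails to reach acceptance. The game is $(3Q+3,\delta)$-lost.

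The instance produced has length $O(n)$ and tolerance $\epsilon=2^{-\Theta(n)}$. This proves EXP-hardness. For small enough $c_1$, an algorithm taking time below $\epsilon^{-c_1}$ on all but finitely many of these instances would decide the language in time $2^{c_2n}$, which is impossible.
\end{proof}

Item 2 of Theorem \ref{thm:easy} and Item 2 of Theorem \ref{thm:main} show that five is exactly the horizon at which recognition with a fixed number of terminals can become intractable. The theorem also settles whether the necessary conditions of \cite{rx} can be completed by further conditions of the same kind.

\begin{corollary}
The closure of the set of horizon-five records of undirected networks with $p_0$ terminals cannot be described by finitely many polynomial or linear matrix inequalities with rational coefficients. This remains true if Boolean combinations and quantified auxiliary variables are allowed.
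\end{corollary}

\begin{proof}
The closure contains every yes-instance and no no-instance. A description of the stated kind is equivalent to a fixed quantifier-free formula \cite{tarski}. Evaluating that formula would solve the fine problem in polynomial time.
\end{proof}

\emph{Remark:} The proof of Item 3 of Theorem \ref{thm:sim} uses only the diagonal entries $[W_j(k)]_{ii}$. The hardness results therefore apply to tables of reciprocal node-to-node control energies. They also apply when $M_1,\dots,M_4$ are given directly. In that form, the question is whether the one- to four-step transition probabilities among $p$ observed states could come from a larger Markov chain in detailed balance.

\emph{Remark:} The constant $p_0$ is large, and we have not tried to reduce it. The networks built from winning strategies have unequal degrees, so hardness is not claimed when $A$ itself must be symmetric. Nor is it claimed when the Gramian is specified for only one set of sources.

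\section{Example}

A small game shows what the fifth horizon detects. The state is one Boolean variable $z$, the rules are $z-c\ge0$ and $c-z\ge0$, and $z'$ is unrestricted. The player must therefore predict the next coin, and the game is $(1,1)$-lost. The encoding has the nine sign coordinates $u_0,\dots,u_3,v_0,\dots,v_3,r$. There are $N=18+2\cdot32=82$ affine functions, and $p=249$ terminals.

Consider a clairvoyant player, for whom $c=z$ always. In the encoding, $u$ and $v$ are independent and uniform on $\{\pm1\}^4$, and $r=u_0u_1u_2u_3$. Applying the construction in Item 2 of Theorem \ref{thm:sim} to this law gives an undirected network with $3\cdot256=768$ hidden nodes. All the identities in (\ref{eq:mask}) hold except one, since $\mathbb E[r\mid u]=u_0u_1u_2u_3$. As a result, $\cA$ maps the function $r$ on layer $q+1$ to $\frac13v_0v_1v_2v_3$ on layer $q$, rather than to zero.

This product is orthogonal to every column of $\Phi$. Thus $\Phi^*\Phi=I$ and $\Phi^*\cA\Phi=\Lambda$ still hold, and the network reproduces the record of the game exactly up to horizon four. At horizon five the record also depends on $\Phi^*\cA^2\Phi$, whose diagonal entries for $r$ are $1/9$ instead of $0$. By Theorem \ref{thm:sim}, no other choice of hidden nodes can make the mismatch arbitrarily small, although a directed network with $997$ nodes matches the horizon-five record exactly.

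\begin{thebibliography}{99}

\bibitem{pzb} F. Pasqualetti, S. Zampieri and F. Bullo, ``Controllability metrics, limitations and algorithms for complex networks,'' \emph{IEEE Trans. Control Netw. Syst.} 1, 2014.

\bibitem{kss} I. Klickstein, A. Shirin and F. Sorrentino, ``Energy scaling of targeted optimal control of complex networks,'' \emph{Nature Communications} 8, 2017.

\bibitem{rx} S. Roy and M. Xue, ``Controllability-Gramian submatrices for a network consensus model,'' arXiv:1903.09125, 2019.

\bibitem{ms} G. W. Milton and P. Seppecher, ``Realizable response matrices of multiterminal electrical, acoustic, and elastodynamic networks at a given frequency,'' \emph{Proc. R. Soc. A} 464, 2008.

\bibitem{gmo} F. Guevara Vasquez, G. W. Milton and D. Onofrei, ``Complete characterization and synthesis of the response function of elastodynamic networks,'' \emph{J. Elasticity} 102, 2011.

\bibitem{dg} P. J. C. Dickinson and L. Gijben, ``On the computational complexity of membership problems for the completely positive cone and its dual,'' \emph{Comput. Optim. Appl.} 57, 2014.

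\bibitem{liu} Z. Liu, ``The complexity of minimal positive realization,'' arXiv:2610.27962, 2026.

\bibitem{dl} Y. Du and J. S. Li, ``Realizations of linear systems with prescribed sparsity patterns,'' arXiv:2603.28754, 2026.

\bibitem{papa} C. H. Papadimitriou, ``Games against nature,'' \emph{J. Comput. Syst. Sci.} 31, 1985.

\bibitem{shamir} A. Shamir, ``IP = PSPACE,'' \emph{J. ACM} 39, 1992.

\bibitem{gkr} S. Goldwasser, Y. T. Kalai and G. N. Rothblum, ``Delegating computation: interactive proofs for muggles,'' \emph{J. ACM} 62, 2015.

\bibitem{bg} A. Broadbent and A. B. Grilo, ``QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge,'' \emph{SIAM J. Comput.} 51, 2022.

\bibitem{cf} R. E. Curto and L. A. Fialkow, ``Solution of the truncated complex moment problem for flat data,'' \emph{Mem. Amer. Math. Soc.} 119, 1996.

\bibitem{jjuw} R. Jain, Z. Ji, S. Upadhyay and J. Watrous, ``QIP = PSPACE,'' \emph{J. ACM} 58, 2011.

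\bibitem{ab} S. Arora and B. Barak, \emph{Computational Complexity: A Modern Approach}, Cambridge University Press, 2009.

\bibitem{shen} A. Shen, ``IP = PSPACE: simplified proof,'' \emph{J. ACM} 39, 1992.

\bibitem{tarski} A. Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, University of California Press, 1951.

\bibitem{ahk} S. Arora, E. Hazan and S. Kale, ``The multiplicative weights update method: a meta-algorithm and applications,'' \emph{Theory of Computing} 8, 2012.

\bibitem{minsky} M. L. Minsky, \emph{Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.

\end{thebibliography}
\end{document}
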